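# The Theory-to-Practice Gap Is Typical: Sampling Complexity Bounds for Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning ReLU networks to uniform accuracy from point samples is intractable in the worst case, because a network can hide a narrow hat function between the sampling points. We ask whether this also happens for typical networks, and show that it does for Gaussian weights and zero biases. A random network of width $n$ with two or more hidden layers has of order $n^2$ weights. Nevertheless, with probability tending to one, no adaptive randomized algorithm recovers it on the $d$-dimensional sphere from $n^{2d/3-\varepsilon}$ samples. For the expected uniform error at high accuracy, we show that $n^{d+o(1)}$ samples are necessary and sufficient. We also prove a curse of dimensionality for typical networks of size polynomial in $d$.

## 1 Introduction

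A neural network is described by finitely many weights. One might hope that a comparable number of function values determines it everywhere. Such a guarantee is needed whenever a learned model must be accurate on every input, and experiments indicate that it is hard to obtain [2].

Grohs and Voigtlaender [13] identified the obstruction. Small networks with two hidden layers can implement very narrow hat functions. Some of these vanish at all sampling points, so that no algorithm can tell them from their negatives. The resulting *theory-to-practice gap* has since been established for fixed architectures [6], for another activation function [1], and for neural operators [12].

In all these results the weights are chosen by an adversary. This leaves two possibilities.

- **A.** The hard instances are exceptional, and most networks can be learned uniformly from a number of samples polynomial in their size.
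- **B.** Most networks contain hat functions that no such number of samples can find.

Berner, Grohs and Voigtlaender [6] observed undetected spikes in experiments with randomly drawn networks, and left open whether the worst-case behavior is generic. On the other side, Dong and Ma [10] showed that randomness makes uniform recovery tractable for a class of Gaussian random fields. We prove that B holds for networks with the standard Gaussian weight distribution.

### 1.1 Description of results

Let $f:\mathbb R^{d+1}\to\mathbb R$ be a ReLU network with $L\ge2$ hidden layers of width $n$, zero biases, and independent Gaussian weights scaled as in [17]. Since $f$ is positively homogeneous, we measure errors in the supremum norm $\|\cdot\|_\infty$ on the unit sphere $\mathbb S=\mathbb S^d$. The values of $f$ on $\mathbb S$ are of order one.

We write $\mathrm{Alg}_m$ for the class of algorithms that use $m$ exact samples of $f$. These may be adaptive and randomized, and may sample anywhere in $\mathbb R^{d+1}$. They know the distribution of $f$ and have unlimited computing power.

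#### 1.1.1 The error for typical networks

**Theorem 1.1** (consequence of Theorems 4.1 and 5.1). *Fix $d\ge1$, $L\ge2$ and $\varepsilon\in(0,1)$, and let $1\le m\le n^{2d/3-\varepsilon}$. For every $A\in\mathrm{Alg}_m$,*
$$\|f-A(f)\|_\infty\ \ge\ n^{-1/2-\varepsilon}\,m^{-\frac{3}{2d}}$$
*with probability tending to one as $n\to\infty$, uniformly in $A$ and $m$. Conversely, a linear non-adaptive algorithm has error at most $n^{\varepsilon}m^{-3/(2d)}$ with probability tending to one.*

Thus accuracy $1/n$ requires $n^{d/3-o(1)}$ samples, and exact recovery requires $n^{2d/3-o(1)}$ samples. No polynomial in the number of weights suffices for all $d$.

#### 1.1.2 The expected error

Let $m_*(\eta)$ be the smallest $m$ for which some $A\in\mathrm{Alg}_m$ satisfies $\mathbb E\|f-A(f)\|_\infty\le\eta$.

**Theorem 1.2** (consequence of Theorems 4.2 and 5.1). *For fixed $d\ge1$, $L\ge2$ and $a\ge5/2$,*
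$$\lim_{n\to\infty}\frac{\ln m_*(n^{-a})}{\ln n}=d .$$

The first layer cuts $\mathbb S$ into about $n^d$ pieces. The cost of learning is therefore governed by the number of pieces and not by the number of weights.

#### 1.1.3 High dimensions

**Theorem 1.3** (see Theorem 6.1). *There is an absolute constant $C_0$ with the following property. If $d\ge C_0$, $L\ge C_0\sqrt d$ and $n\ge(dL)^{100}$, then every algorithm using at most $n^{d/100}$ samples has error larger than $n^{-2/3}$ with probability at least $0.99$.*

Typical networks of size polynomial in $d$ can thus require $\exp(c\,d\ln d)$ samples at inverse polynomial accuracy.

#### 1.1.4 General comments

- *The mechanism.* At least a fraction $c\delta$ of the neurons in the last hidden layer have maximal pre-activation between $\delta$ and $2\delta$. Each of them outputs a hat function of height about $\delta$. Our main technical result shows that every point lies in the support of such a hat with probability at most $\delta^{2d/3}n^{o(1)}$, even if all earlier layers are known.
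- *Side information.* The hardness proofs remain valid if the algorithm is given the first $L-1$ weight matrices.
- *The role of the norm.* Consider any network of the same architecture that interpolates $f$ at $m$ uniformly random points. By the VC bound of [4], it agrees with $f$ outside a set of measure $O(n^2\ln n\ln m/m)$ with high probability. The difficulty lies in this small exceptional set.
- *What is not proved.* The bounds in Theorem 1.1 differ by a factor $n^{1/2+2\varepsilon}$. We obtain the exact sample exponent for the expected error, but not for a constant success probability. We do not treat random biases or the uniformly distributed weights used in the experiments of [6].

### 1.2 Related work

#### 1.2.1 Worst-case and average-case complexity

The closest results are the worst-case bounds of [13, 6]. From them we take the idea of concealing a hat function between the samples. We know of no earlier lower bound beyond polynomial size for the uniform recovery of typical finite networks. The classical average-case theory [21], like [10], concerns Gaussian measures on function spaces. It applies to infinitely wide networks, but does not describe a finite network once $m$ exceeds the number of weights.

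#### 1.2.2 Model extraction

Daniely and Granot [9] recover shallow networks exactly in polynomial time under general position assumptions. They do the same for a class of networks with two hidden layers whose first layer is narrower than the input. Theorem 1.1 rules out such a result for wide bias-free layers, even with Gaussian weights. Extraction methods for deeper networks appear in [7, 22]. Ito, Miura and Todo [18] observed that rarely switching neurons obstruct existing attacks. Our bounds apply to all algorithms.

#### 1.2.3 Sources of the techniques

We estimate the probability of a near-maximum through a Cameron–Martin shift and the distribution of the maximizer. This idea goes back to Molchan's work on fractional Brownian motion [20]. The limiting kernel is that of [8]; see [16] for its behavior in depth and [3] for the associated function spaces. Lemma 2.1 is a uniform concentration estimate of the type used in [14]. Layerwise Gaussian couplings appear in [5]; we need them on all scales down to almost $1/n$. Lemma A.2 adapts the generalized binary search of [11], and the count of linear pieces in Theorem 4.2 is in the spirit of [15]. Standard facts on concentration and Gaussian processes can be found in [19, 23].

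### 1.3 Notation

We write $\varrho(t)=\max\{t,0\}$, $|\cdot|$ for the Euclidean norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $X\prec Y$ if, for every $\zeta>0$, we have $|X|\le n^\zeta Y$ w.o.p., uniformly in all auxiliary points and scales. This notation also applies to deterministic $X$. It is preserved under union bounds over polynomially many events.

Constants $c,C>0$ are absolute in (2.2), Lemma 2.1(a) and Sections 3.1 and 6. Elsewhere $d$, $L$ and $\varepsilon$ are fixed, constants may depend on them, and $n$ is large.

### 1.4 Structure of the paper

Section 2 introduces the model and reduces hardness to two estimates for a single neuron. Section 3 proves these estimates. Sections 4 and 5 contain the error bounds and the hardness result in fixed dimension, and Section 6 treats high dimensions. Three technical results are proved in the appendix.

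## 2 The notion of sampling complexity for random neural networks

### 2.1 Random networks and their infinite-width limit

Let $W_1\in\mathbb R^{n\times(d+1)}$, $W_2,\dots,W_L\in\mathbb R^{n\times n}$ and $W_{L+1}\in\mathbb R^{1\times n}$ have independent standard normal entries. Put
$$h_0(x)=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sqrt{2/n}\,\varrho(z_\ell),\qquad f=z_{L+1}. \tag{2.1}$$
Given $W_1,\dots,W_{\ell-1}$, the coordinates of $z_\ell$ are independent centered Gaussian fields with covariance $K^n_\ell(x,x')=\langle h_{\ell-1}(x),h_{\ell-1}(x')\rangle$.

The limiting fields $Y_\ell$ are the centered Gaussian fields with covariances
$$K_1(x,x')=\langle x,x'\rangle,\qquad K_{\ell+1}(x,x')=2\,\mathbb E\big[\varrho(Y_\ell(x))\varrho(Y_\ell(x'))\big].$$
Their laws are rotation invariant. On $\mathbb S$ we have $K_{\ell+1}(x,x')=\kappa^{\circ\ell}(\langle x,x'\rangle)$, where, by [8],
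$$\kappa(t)=\tfrac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big).$$
The function $\kappa$ is increasing, convex and $1$-Lipschitz, with $\kappa(0)=1/\pi$ and $\kappa(1)=1$.

The difference $\kappa(\cos\phi)-\cos\phi=(\sin\phi-\phi\cos\phi)/\pi$ is of order $\phi^3$ on $[0,\pi]$. Hence $u_\ell=1-\kappa^{\circ\ell}(1-u)$ satisfies $cu_\ell^{3/2}\le u_\ell-u_{\ell+1}\le Cu_\ell^{3/2}$ for $u\in[0,2]$. Iteration gives
$$u-C\ell u^{3/2}\le 1-\kappa^{\circ\ell}(1-u)\le\min\{u,\,C/\ell^2\}. \tag{2.2}$$

**Lemma 2.1.** *(a) If $n\ge C$ and $dL\le n^{1/100}$, then with probability at least $1-\exp(-n^{1/4})$,*
$$\big|\langle h_\ell(x),h_\ell(x')\rangle-\kappa^{\circ\ell}(\langle x,x'\rangle)\big|\le n^{-1/3}\qquad\forall\,x,x'\in\mathbb S,\ \ell\le L. \tag{2.3}$$
*(b) For fixed $d$ and $L$, w.o.p. every $h_\ell$ is $C$-Lipschitz and $f$ is $C\sqrt n$-Lipschitz.*

*Proof.* See Section A.1. ∎

### 2.2 The framework of sampling complexity

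An algorithm $A\in\mathrm{Alg}_m$ has a random seed independent of $f$. It chooses $x_1,\dots,x_m\in\mathbb R^{d+1}$ successively, each as a measurable function of the seed and the preceding function values. Its output $A(f)\in C(\mathbb S)$ is a measurable function of the seed and all $m$ values.

A neuron of the last hidden layer is described by
$$Z(x)=\langle g,h_{L-1}(x)\rangle,\qquad M=\max_{x\in\mathbb S}Z(x),\qquad g\sim N(0,I_n).$$
We write $\mathbb P_g$ and $\mathbb E_g$ when $W_1,\dots,W_{L-1}$ are held fixed. The following lemma is an average-case form of the argument in [13].

**Lemma 2.2.** *Fix $W_1,\dots,W_{L-1}$ and $\delta,\omega,t>0$. Suppose that $q:=\mathbb P_g(\delta\le M\le2\delta)>0$ and*
$$\mathbb P_g\big(M\le2\delta,\ Z(x)\ge0\big)\le q\,\omega\qquad\forall\,x\in\mathbb S .$$
*Then every $A\in\mathrm{Alg}_m$ satisfies, with respect to the remaining randomness,*
$$\mathbb P\big(\|f-A(f)\|_\infty>t\delta/\sqrt n\big)\ \ge\ (1-e^{-nq})(1-m\omega-t).$$

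*Proof.* Write $f=\sqrt{2/n}\sum_j a_j\varrho(Z_j)$ and $M_j=\max_{\mathbb S} Z_j$. With probability at least $1-e^{-nq}$ there is a first index $J$ with $M_J\in[\delta,2\delta]$.

Condition on $J=j$, on $(a_i,Z_i)_{i\ne j}$ and on the seed. Then $Z_j$ has the law of $Z$ given $\delta\le M\le2\delta$, and $a_j$ is an independent standard normal variable. The function $f_0=f-\sqrt{2/n}\,a_j\varrho(Z_j)$ is now fixed. So are the points $x_1,\dots,x_m$ that $A$ chooses on input $f_0$.

By homogeneity and a union bound, $\varrho(Z_j)$ vanishes at all these points with probability at least $1-m\omega$. In that case, induction over the samples shows that $A(f)=A(f_0)$.

Let $x^*$ maximize $Z_j$. Given $Z_j$, the number $f(x^*)-A(f_0)(x^*)$ is Gaussian with standard deviation at least $\sqrt{2/n}\,\delta$. Its modulus is at most $t\delta/\sqrt n$ with probability at most $t$. ∎

## 3 Hat functions in random networks

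### 3.1 Existence of low hat functions

Assume the hypotheses and the conclusion of Lemma 2.1(a). Write $h=h_{L-1}$, let $\bar h$ be its mean over $\mathbb S$, and put
$$e=\bar h/|\bar h|,\qquad h^\perp=h-\langle h,e\rangle e,\qquad B=\mathbb E_g\max_{x\in\mathbb S}|\langle g,h^\perp(x)\rangle| .$$

**Lemma 3.1.** *We have $|h^\perp|\le C/L$ on $\mathbb S$. For every $\delta\in(0,1]$,*
$$\mathbb P_g(\delta\le M\le2\delta)\ \ge\ \tfrac{\delta}{11}\,e^{-8(B+1)^2}.$$

*Proof.* Let $\eta=n^{-1/3}$, and let $\bar c$ be the mean of $\kappa^{\circ(L-1)}(\langle x,\cdot\rangle)$ over $\mathbb S$. It does not depend on $x$, and $\bar c\ge\kappa^{\circ(L-1)}(0)\ge1/\pi$ by Jensen's inequality. By (2.3), both $\langle h(x),\bar h\rangle$ and $|\bar h|^2$ are within $\eta$ of $\bar c$. Therefore
$$\langle h(x),e\rangle^2\ge\frac{(\bar c-\eta)^2}{\bar c+\eta}\ge\bar c-3\eta,\qquad \tfrac12\le\langle h(x),e\rangle\le2 .$$
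By (2.2), $|h^\perp(x)|^2\le1-\bar c+4\eta\le C/L^2$.

With probability at least $1/2$ we have $\max_{\mathbb S}|\langle g,h^\perp\rangle|\le2B$. Fix such a realization of $\langle g,h^\perp\rangle$. Then $M$ is an increasing $2$-Lipschitz bijection of the independent standard normal variable $\langle g,e\rangle$. The preimage of $[\delta,2\delta]$ is an interval of length at least $\delta/2$ contained in $[-4B-4,4B+4]$. Integrating the normal density over it gives the claim. ∎

### 3.2 Regularity and peaks of the limiting field

Fix $r\in[1/n,1/2]$, a center $p\in\mathbb S$, and an orthonormal basis $e_1,\dots,e_d$ of $p^\perp$. Put
$$p_i=\sqrt{1-r^2}\,p+re_i,\qquad s(x)=\max\{|x-p|,r\}.$$
We describe a function $u$ by its value, its difference quotients and its normalized remainders:
$$V(u)=u(p),\qquad G_i(u)=\frac{u(p_i)-u(p)}{r},\qquad R_x(u)=\frac{u(x)-u(p)-\sum_i\langle x,e_i\rangle G_i(u)}{s(x)^{3/2}}. \tag{3.1}$$
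Note that $|\langle x,e_i\rangle|\le s(x)$ and $r\le s(p_i)\le2r$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite.

**Lemma 3.2.** *For every fixed $\ell\ge1$ the following hold.*

*(a) On $\mathbb S$ we have $K_{\ell+1}\succeq\frac12K_\ell+\frac1\pi$.*

*(b) The covariance matrix of $(V,G_1,\dots,G_d)(Y_\ell)$ lies between $cI$ and $CI$.*

*(c) There is a random variable $\Xi$, with $\|\Xi\|_q\prec1$ for every $q$, such that for all $x,x'\in\mathbb S$,*
$$\Big|Y_\ell(x)-Y_\ell(x')-\sum_i\langle x-x',e_i\rangle G_i(Y_\ell)\Big|\le\Xi\,\max\{s(x),s(x')\}^{1/2}\,|x-x'| .$$
*In particular, $\Xi\prec1$ and $\|R_x(Y_\ell)\|_2\prec1$.*

*Proof.* **Ad (a).** From $\varrho(y)=(y+|y|)/2$ and symmetry,
$$K_{\ell+1}(x,x')=\tfrac12K_\ell(x,x')+\tfrac1\pi+\tfrac12\operatorname{Cov}\big(|Y_\ell(x)|,|Y_\ell(x')|\big).$$

**Ad (b).** The upper bound follows from (2.2). For $\ell=1$, the vector is the image of a standard Gaussian vector under a triangular matrix with unit diagonal and bounded entries. This gives the lower bound, which extends to all $\ell$ by (a).

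**Ad (c).** We first show by induction that, on compact subsets of $\mathbb R^{d+1}\setminus\{0\}$, the field $Y_\ell$ has $C^{1,\gamma}$ paths for every $\gamma<1/2$, with a norm that has all moments. This is clear for $\ell=1$.

Suppose it holds for $\ell$. Since $Y_\ell(x)\neq0$ almost surely, the map $x\mapsto\varrho(Y_\ell(x))\in L^2(\mathbb P)$ has derivative $\mathbb 1_{Y_\ell(x)>0}\nabla Y_\ell(x)$. Two centered jointly Gaussian variables at angle $\phi$ in $L^2$ have different signs with probability $\phi/\pi$. For $Y_\ell(x)$ and $Y_\ell(x')$ this probability is at most $C|x-x'|$. By Hölder's inequality, the derivative is therefore $\gamma$-Hölder in $L^2$ for every $\gamma<1/2$. The field $Y_{\ell+1}$ is an isometric Gaussian image of $\sqrt2\,\varrho(Y_\ell)$. The Kolmogorov–Chentsov theorem, applied to its derivative, completes the induction.

Let $N_\gamma$ be the $C^{1,\gamma}$ norm near $\mathbb S$, and let $s=\max\{s(x),s(x')\}$. Integration along the shortest arc gives
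$$Y_\ell(x)-Y_\ell(x')=\langle\nabla Y_\ell(p),x-x'\rangle+O(N_\gamma s^\gamma|x-x'|).$$
Also $|\langle x-x',p\rangle|\le s|x-x'|$ and $G_i(Y_\ell)=\langle\nabla Y_\ell(p),e_i\rangle+O(N_\gamma r^\gamma)$. Since $s\ge1/n$, the smallest admissible $\Xi$ is at most $C_\gamma n^{1/2-\gamma}N_\gamma$ for every $\gamma<1/2$. The assertion on $R_x$ is the case $x'=p$. ∎

Let $\mathcal H_\ell$ be the reproducing kernel Hilbert space of $K_\ell$ on $\mathbb S$, that is, the Cameron–Martin space of $Y_\ell$. A superposition of one-dimensional hat functions produces a sharp peak in this space.

**Lemma 3.3.** *For $\beta\in(3/2,2)$ and $p\in\mathbb S$ there is $\varphi_p\in\mathcal H_L$ with $\|\varphi_p\|_{\mathcal H_L}\le C_\beta$ and*
$$\varphi_p(p)-\varphi_p(x)\ge|x-p|^\beta\qquad\forall\,x\in\mathbb S .$$

*Proof.* By Lemma 3.2(a), the embeddings $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_L$ are continuous. For $w\sim N(0,I_{d+1})$ put
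$$\varphi(x)=-\mathbb E\big[|\langle w,p\rangle|^{\beta-2}\varrho(\langle w,x\rangle)\big].$$
The weight $|\langle w,p\rangle|^{\beta-2}$ is square integrable because $\beta>3/2$. Thus $\varphi\in\mathcal H_2$, with a norm independent of $p$.

Write $x=ap+bv$ with a unit vector $v\perp p$ and $b\ge0$. Let $\tau=\langle w,p\rangle$ and $\sigma=\langle w,v\rangle$. The symmetry of $\sigma$ and the identity
$$\varrho(t+y)-2\varrho(t)+\varrho(t-y)=\varrho(|y|-|t|)$$
give
$$\varphi(x)=|a|\varphi(p)-\tfrac12\mathbb E\big[|\tau|^{\beta-2}\varrho(b|\sigma|-|a\tau|)\big]\le|a|\varphi(p)-cb^\beta .$$
In the last step we kept only the event $\{|\sigma|\ge2,\ |\tau|\le b\}$.

Hence $\tilde\varphi=\varphi+(|\varphi(p)|+1)\langle\cdot,p\rangle$ satisfies
$$\tilde\varphi(p)-\tilde\varphi(x)\ge cb^\beta+1-a\ge c'|x-p|^\beta .$$
Take $\varphi_p=\tilde\varphi/c'$. ∎

### 3.3 Finite width on small scales

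The estimate (2.3) is too coarse for our purpose, since second differences on scale $r$ have variance of order $r^3$. We now compare the covariances after normalization. For linear combinations $\lambda,\mu$ of point evaluations, let $K_\ell(\lambda,\mu)$ and $K^n_\ell(\lambda,\mu)$ denote the associated bilinear forms.

**Lemma 3.4.** *Fix $\varepsilon\in(0,1)$ and let $n^{-1+\varepsilon}\le r\le1/2$. For each $\ell\le L+1$ there is $c_\ell>0$ such that*
$$K^n_\ell(\lambda,\mu)-K_\ell(\lambda,\mu)\prec n^{-c_\ell}$$
*for all $x,x'\in\mathbb S$ and $\lambda,\mu\in\{V,G_1,\dots,G_d,R_x,R_{x'}\}$.*

*Proof.* For $\ell=1$ the kernels coincide. Suppose the claim holds for some $\ell\le L$. Fix $W_1,\dots,W_{\ell-1}$ such that all these differences are at most $\eta=n^{-c_\ell/2}$ in modulus, as is the case w.o.p. In this proof, $Z$ denotes a coordinate of $z_\ell$, $Y=Y_\ell$, and $y$ ranges over $\{x,x',p_1,\dots,p_d\}$.

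**Step 1 (The effect of the activation).** Put
$$E_y(u)=s(y)^{-3/2}\big(\varrho(u(y))-\mathbb 1_{u(p)>0}\,u(y)\big).$$
The function $\varrho\circ u-\mathbb 1_{u(p)>0}\,u$ vanishes at $p$. Hence (3.1) gives
$$\lambda(\varrho\circ u)=\mathbb 1_{u(p)>0}\,\lambda(u)+\sum_y a_{\lambda,y}E_y(u) \tag{3.2}$$
with deterministic coefficients $|a_{\lambda,y}|\le C$.

Let $u\in\{Y,Z\}$. By Lemma 3.2 and the induction hypothesis, $\|\lambda(u)\|_2\prec1$, and so $\|u(y)-u(p)\|_2\prec s(y)$. Since $\operatorname{Var}u(p)\ge1/2$, the probability that $u(y)$ and $u(p)$ have different signs is $\prec s(y)$. The variable $E_y(u)$ vanishes outside this event, and $|E_y(u)|\le s(y)^{-3/2}|u(y)-u(p)|$.

Hölder's inequality with a large exponent on the Gaussian factor now gives $\mathbb E|E_y(u)|^{2q}\prec s(y)^{1-q}$. Thus
$$\mathbb E|\lambda(\varrho\circ u)|^{2q}\prec r^{1-q}\qquad\text{for every fixed }q\ge1. \tag{3.3}$$

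**Step 2 (Comparing the means).** Apply Lemma A.1 with $V$ as the first block and the other functionals as the second block. We obtain a jointly Gaussian coupling with $Z(p)=\Lambda Y(p)$, where $\Lambda=1+O(\eta)$ is deterministic.

For $\tilde Z=Z/\Lambda$ we have $\tilde Z(p)=Y(p)$ and $\|\lambda(\tilde Z-Y)\|_2\prec\eta^{1/2}$. Consequently $\|\tilde Z(y)-Y(y)\|_2\prec\eta^{1/2}s(y)$. Because the values at $p$ agree,
$$|E_y(\tilde Z)-E_y(Y)|\le s(y)^{-3/2}|\tilde Z(y)-Y(y)|,$$
and the left side vanishes outside an event of probability $\prec s(y)$. By Hölder's inequality its $L^2$ norm is $\prec\eta^{1/2}$.

Using (3.2), (3.3) with $q=1$, and $\varrho\circ Z=\Lambda\,\varrho\circ\tilde Z$, we conclude that
$$2\,\mathbb E\big[\lambda(\varrho\circ Z)\mu(\varrho\circ Z)\big]-K_{\ell+1}(\lambda,\mu)\prec\eta^{1/2}.$$

**Step 3 (Fluctuations).** The number $K^n_{\ell+1}(\lambda,\mu)$ is the average of $n$ independent copies of $X=2\lambda(\varrho\circ Z)\mu(\varrho\circ Z)$. By (3.3), $\mathbb E|X|^q\prec r^{1-q}$. For $q\ge2$, Rosenthal's inequality gives
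$$\mathbb E\big|K^n_{\ell+1}(\lambda,\mu)-\mathbb EX\big|^q\le C_q\Big((\mathbb EX^2/n)^{q/2}+n^{1-q}\,\mathbb E|X|^q\Big)\prec(nr)^{-q/2}.$$
Since $q$ is arbitrary, the fluctuation is $\prec n^{-\varepsilon/2}$. We may take $c_{\ell+1}=\min\{c_\ell/4,\varepsilon/2\}$. ∎

### 3.4 No point is likely to meet a low hat function

**Proposition 3.5.** *Fix $\varepsilon\in(0,1)$. Let $n^{-1+\varepsilon}\le r\le1/2$ and $\delta=n^{-\varepsilon}r^{3/2}$. W.o.p., the matrices $W_1,\dots,W_{L-1}$ are such that*
$$\mathbb P_g(\delta\le M\le2\delta)\ge c\delta\qquad\text{and}\qquad\sup_{x\in\mathbb S}\mathbb P_g\big(M\le2\delta,\ Z(x)\ge0\big)\le C\delta r^d .$$

*Proof.* We work on the events of Lemma 2.1. Since $h^\perp$ is bounded and $C$-Lipschitz, Dudley's inequality gives $B\le C$. The first assertion follows from Lemma 3.1. In proving the second one we may discard events of negligible probability, because $\delta r^d\ge n^{-d-2}$.

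**Step 1 (Discretization).** Put $\theta=\min\{\varepsilon,c_L\}/(20d)$ and $\eta=n^{-c_L/2}$. Let $\mathcal P$ be an $n^{-3}$-net of $\mathbb S$ of polynomial size.

For each center $p\in\mathcal P$ choose $\mathcal N_p\subset\mathbb S$ such that every $y\in\mathbb S$ is within distance $n^{-\theta}s(y)$ of $\mathcal N_p$. Taking one net on each dyadic scale, we can achieve $|\mathcal N_p|\le Cn^{d\theta}\ln n$. We include the points $p_i$ and $p_i^-=\sqrt{1-r^2}\,p-re_i$ in $\mathcal N_p$.

By Lemma 3.4 and a union bound, w.o.p. the forms $K^n_L$ and $K_L$ differ by at most $\eta$ on all pairs from $\{V,G_i,R_y:y\in\mathcal N_p\}$, for all $p\in\mathcal P$. Fix such a realization.

Given $x\in\mathbb S$, let $p\in\mathcal P$ be nearest to $x$. Then $|Z(x)-Z(p)|\le\delta$ w.o.p. It therefore suffices to bound the probability of
$$\mathcal E=\big\{|Z(p)|\le2\delta\ \text{ and }\ Z(y)-Z(p)\le3\delta\ \ \forall\,y\in\mathcal N_p\big\}.$$

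**Step 2 (Passing to the limiting field).** On $\mathcal E$, the inequalities at $p_i$ and $p_i^-$ give
$$|G_i(Z)|\le3\delta/r+Cr^{1/2}|R_{p_i^-}(Z)|\prec r^{1/2}.$$
Couple $Z$ and $Y=Y_L$ by Lemma A.1, with first block $(V,G_1,\dots,G_d)$ and second block $(R_y)_{y\in\mathcal N_p}$. Complete $Y$ to a field on $\mathbb S$ according to its conditional law.

The first blocks are related by a lower triangular matrix $I+O(\eta)$. Hence, on $\mathcal E$,
$$|Y(p)|\le3\delta,\qquad G_i(Y-Z)\prec\eta r^{1/2},\qquad G_i(Y)\prec r^{1/2}.$$
For the second blocks, $R_y(Y-Z)\prec(n^{d\theta}\eta)^{1/2}\le n^{-\theta}$. Since also $\delta\le n^{-\theta}s(y)^{3/2}$, formula (3.1) shows that on $\mathcal E$
$$\varrho\big(Y(y)-Y(p)\big)\prec n^{-\theta}s(y)^{3/2}\qquad\text{for }y\in\mathcal N_p .$$

By Lemma 3.2(c) and the bound on $G_i(Y)$, replacing any $y\in\mathbb S$ by a nearest point of $\mathcal N_p$ changes $Y$ by $\prec n^{-\theta}s(y)^{3/2}$, simultaneously for all $y$. Thus, up to an event of negligible probability, $\mathcal E$ implies
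$$|Y(p)|\le3\delta\qquad\text{and}\qquad Y(y)-Y(p)\le n^{-\theta/2}s(y)^{3/2}\quad\forall\,y\in\mathbb S. \tag{3.4}$$

**Step 3 (Adding a peak).** Let $\beta=3/2+\theta/4$ and $\psi=2n^{-\theta/4}\varphi_p$, with $\varphi_p$ from Lemma 3.3. If $|y-p|\ge r$, then $r\ge1/n$ yields
$$\psi(p)-\psi(y)\ge2n^{-\theta/2}s(y)^{3/2}.$$
Hence (3.4) implies $Y+\psi\in F_p$, where $F_p$ is the set of $u\in C(\mathbb S)$ whose maximizers all satisfy $|y-p|<r$.

By Lemma 3.2(a), $Y$ is distributed as the sum of a constant function with law $N(0,1/\pi)$ and an independent field. Membership in $F_p$ does not depend on the constant. Therefore
$$\mathbb P\big(|Y(p)|\le3\delta,\ Y+\psi\in F_p\big)\le C\delta\,\mathbb P(Y+\psi\in F_p).$$

By the Cameron–Martin formula, the law of $Y+\psi$ has density $\exp(N-\frac12\|\psi\|_{\mathcal H_L}^2)$ with respect to that of $Y$. Here $N$ is centered Gaussian with variance $\|\psi\|^2_{\mathcal H_L}\le Cn^{-\theta/2}$. The event $\{N>1\}$ contributes a negligible amount. Up to this amount,
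$$\mathbb P(Y+\psi\in F_p)\le3\,\mathbb P(Y\in F_p).$$

**Step 4 (Packing).** The sphere contains at least $cr^{-d}$ points at mutual distance at least $2r$. The corresponding sets $F_p$ are disjoint, and they have equal probability by rotation invariance. Thus $\mathbb P(Y\in F_p)\le Cr^d$, which completes the proof. ∎

## 4 Error bounds for uniform approximation

We begin with piecewise linear approximation from a fixed set of points.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and let $1\le m\le n^{d-\varepsilon}$. There is a linear non-adaptive $A\in\mathrm{Alg}_m$ with $\|f-A(f)\|_\infty\prec m^{-3/(2d)}$.*

*Proof.* Choose $r=Cm^{-1/d}$, with $C\ge1$ so large that $\mathbb S$ has an $r$-net of at most $m/(d+1)$ points whenever $r\le1/2$. If $r>1/2$, then $m$ is bounded and we output zero. Indeed, $\|f\|_\infty\prec1$ by Lemma 2.1(b), Dudley's inequality and Gaussian concentration.

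Otherwise, for each $p$ in the net, sample $f$ at $p,p_1,\dots,p_d$ and form
$$T_p(x)=f(p)+\sum_i\langle x,e_i\rangle G_i(f).$$
Given the hidden layers, $R_x(f)$ is centered Gaussian. Its variance is $\prec1$ by Lemmas 3.2(c) and 3.4, applied with $\ell=L+1$ and $\varepsilon/d$ in place of $\varepsilon$. Thus $f(x)-T_p(x)\prec r^{3/2}$ whenever $|x-p|\le2r$.

A union bound over $n^{-3}$-nets and Lemma 2.1(b) make this estimate simultaneous in $x$ and $p$. Finally, combine the $T_p$ by a continuous partition of unity subordinate to the caps of radius $2r$. ∎

With slightly more than $n^d$ samples, an adaptive algorithm can locate the linear pieces of $f$.

**Theorem 4.2.** *For every $\varepsilon>0$ there are algorithms $A$ using at most $n^{d+\varepsilon}$ samples such that $\mathbb E\|f-A(f)\|_\infty$ is negligible.*

*Proof.* Divide the boundary of $[-1,1]^{d+1}$ into $Cn^d$ cubes $Q$ of dimension $d$ and side length $1/n$.

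**Step 1 (Few neurons switch on each cube).** Fix $Q$ and $v\in Q$. Condition on the layers below $\ell$, assuming that $h_{\ell-1}$ is $C$-Lipschitz and $|h_{\ell-1}(v)|\ge1/2$. This holds w.o.p. by Lemma 2.1.

By Dudley's inequality and concentration, each coordinate of $z_\ell$ oscillates by $\prec1/n$ on $Q$. The coordinates of $z_\ell(v)$ are independent and have bounded densities. By Chernoff's bound, the number of coordinates with a zero on $Q$ is therefore $\prec1$. So for any fixed $\zeta>0$, w.o.p. at most $n^\zeta$ hidden neurons have a zero on each cube.

**Step 2 (Gradients label convex cells).** Call $x$ *regular* if no hidden pre-activation vanishes at $x$. On the event (2.3), almost surely all dyadic points of all cubes are regular, where each cube is identified with $[0,1]^d$.

By Sauer's lemma, $k$ linear forms on $\mathbb R^{d+1}$ generate at most $(k+1)^{d+1}$ activation patterns. Proceeding layer by layer, we see that at most $N=\lceil n^\zeta+1\rceil^{(d+1)L}$ patterns occur at regular points of $Q$.

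For each such pattern, impose the corresponding weak inequalities on the switching neurons. By induction over the layers, this defines a convex polytope in $Q$, given by at most $N$ linear inequalities, on which $f$ is linear. These polytopes cover $Q$, and every regular point lies in exactly one of them.

By (2.3), every occurring pattern has an active neuron in each layer. The gradient of $f$ under a pattern is a vector of polynomials in the weights, with one monomial for each path through active neurons. Distinct patterns thus give distinct polynomials, and almost surely distinct gradients. Hence the gradient at a regular point identifies its polytope and the linear function on it.

**Step 3 (The algorithm).** Apply Lemma A.2 on every cube with $\tau=\exp(-\ln^2n)$, using gradients as labels. A gradient is computed from $d+2$ samples by finite differences. Only finitely many points can ever be queried. We can therefore fix a step size so small that w.o.p. all these differences are exact.

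The number of samples is at most $Cn^d(N\ln^2n)^C$, which is below $n^{d+\varepsilon}$ if $\zeta$ is small enough. W.o.p. we then know $f$ on a set $D$ that misses at most a fraction $\tau$ of each cube. This set is $C\tau^{1/d}$-dense in the boundary of $[-1,1]^{d+1}$.

On that boundary, use the approximation $x\mapsto\min_{y\in D}\big(f(y)+n|x-y|\big)$. Extend it homogeneously and truncate its values on $\mathbb S$ to $[-n,n]$. If the sample budget is exceeded, output zero.

By Lemma 2.1(b), the error is at most $Cn\tau^{1/d}$ w.o.p. Since $\mathbb E\|f\|_\infty^2$ is polynomially bounded, the exceptional event contributes a negligible amount to the expected error. ∎

## 5 Hardness of uniform approximation

**Theorem 5.1.** *Fix $d\ge1$, $L\ge2$ and $\varepsilon\in(0,1)$. Let $1\le m\le n^{d-\varepsilon}$ and $\Delta=n^{-\varepsilon}m^{-3/(2d)}$. Then, uniformly in $m$ and $A\in\mathrm{Alg}_m$,*
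$$\mathbb P\big(\|f-A(f)\|_\infty>\Delta/\sqrt n\big)\ \ge\ (1-o(1))\,\big(1-e^{-n\Delta}\big).$$

*Proof.* Put $\varepsilon'=\varepsilon/(10d)$ and $r=n^{-\varepsilon'}m^{-1/d}$. Then $n^{-1+\varepsilon'}\le r\le1/2$ for large $n$, and
$$\delta:=n^{-\varepsilon'}r^{3/2}\ge n^{3\varepsilon/4}\Delta .$$
Apply Proposition 3.5 with $\varepsilon'$. W.o.p., the hypotheses of Lemma 2.2 hold with $q\ge c\delta\ge\Delta$ and $\omega=Cr^d$. Both $m\omega=Cn^{-d\varepsilon'}$ and $t=\Delta/\delta$ tend to zero, so that lemma gives the claim. ∎

*Proof of Theorems 1.1 and 1.2.* We use Theorem 5.1 with $\varepsilon/d$ in place of $\varepsilon$.

If $m\le n^{2d/3-\varepsilon}$, then $n\Delta\ge n^{\varepsilon/(2d)}\to\infty$. Together with Theorem 4.1, this proves Theorem 1.1.

If $m\le n^{d-\varepsilon}$, then $\Delta\ge n^{-3/2+\varepsilon/(2d)}$. For large $n$, the error therefore exceeds $n^{-2}$ with probability at least $n^{-1/2}$, and its expectation exceeds $n^{-5/2}$. Together with Theorem 4.2, this proves Theorem 1.2. ∎

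## 6 Hardness in high dimensions

The constants in Proposition 3.5 depend on $d$. To obtain a bound for networks of polynomial size, we replace that proposition by an argument on a single scale.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. If $d\ge C_0$, $L\ge C_0\sqrt d$, $n\ge(dL)^{100}$ and $m\le n^{d/100}$, then*
$$\mathbb P\big(\|f-A(f)\|_\infty>n^{-2/3}\big)\ge0.99\qquad\forall\,A\in\mathrm{Alg}_m .$$

*Proof.* Fix $W_1,\dots,W_{L-1}$ such that (2.3) holds for $h=h_{L-1}$. Put $r=n^{-1/10}$ and $\delta=n^{-1/8}$. Since $n^{-1/3}\le r^3$, the estimates (2.2) and (2.3) give
$$|h(y)-h(y')|^2=|y-y'|^2+O(Lr^3)\qquad\text{for }y,y'\in\mathbb S,\ |y-y'|\le4r. \tag{6.1}$$

**Step 1 (Low hat functions exist).** We estimate the quantity $B$ from Section 3.1. Take an $r$-net of $\mathbb S$ with at most $(3/r)^{d+1}$ points. Since $|h^\perp|\le C/L$, the expected maximum of $|\langle g,h^\perp\rangle|$ on the net is at most $CL^{-1}\sqrt{d\ln n}$.

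For $|y-y'|\le r$, the increments $h^\perp(y)-h^\perp(y')$ have norm at most $2r$. They lie in a union of at most $(n+1)^{2(d+1)L}$ subspaces of dimension at most $2d+2$; see Section A.1. Their contribution to $B$ is thus at most $Cr\sqrt{dL\ln n}\le1$.

For $C_0$ large, Lemma 3.1 now gives
$$q=\mathbb P_g(\delta\le M\le2\delta)\ge c\,\delta\,n^{-Cd/L^2}\ge n^{-1/4}.$$

**Step 2 (They are hard to find).** Fix $x\in\mathbb S$ and an orthonormal basis $e_1,\dots,e_d$ of $x^\perp$. Put
$$v_i^\pm=h\big(\sqrt{1-r^2}\,x\pm re_i\big)-h(x).$$
Polarization of (6.1) yields
$$\langle v_i^+,v_j^+\rangle=r^2\,\mathbb 1_{i=j}+O(Lr^3),\qquad|v_i^++v_i^-|^2\le CLr^3 .$$
Since $dLr\le n^{-0.09}$, the Gram matrix of $v_1^+,\dots,v_d^+$ is at least $\frac12r^2I$. Moreover, $|\langle g,v_i^++v_i^-\rangle|\le\delta$ for all $i$, except with probability at most $2d\exp(-cn^{1/20}/L)\le n^{-d}$.

If $M\le2\delta$ and $Z(x)\ge0$, then $\langle g,v_i^\pm\rangle\le2\delta$ for all $i$ and both signs. Outside the exceptional event, this forces $\langle g,v_i^+\rangle\in[-3\delta,2\delta]$ for all $i$. Bounding the joint density of these variables, we obtain
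$$\mathbb P_g\big(M\le2\delta,\ Z(x)\ge0\big)\le(3\delta/r)^d+n^{-d}\le n^{-d/50}.$$

**Step 3 (Completing the proof).** Apply Lemma 2.2 with $\omega=n^{1/4-d/50}$ and $t=n^{-1/24}$, so that $t\delta/\sqrt n=n^{-2/3}$. For $C_0$ large, the sum of $e^{-nq}$, $m\omega$, $t$ and the failure probability in Lemma 2.1(a) is below $0.01$. ∎

## Appendix A Postponed technical results and proofs

### A.1 Proof of Lemma 2.1

Part (b) follows because w.o.p. every $W_\ell$ has operator norm at most $3\sqrt n$.

For (a), put $\xi=n^{-1/3}/(5L)$ and condition on the layers below $\ell$. By Sauer's lemma, applied layer by layer, these layers have at most $(n+1)^{(d+1)L}$ activation patterns. The range of $h_{\ell-1}$ is thus contained in that many subspaces of dimension at most $d+1$. Let $E$ be the sum of two of them.

For unit vectors $u,v\in E$, the quantity
$$D(u,v)=\tfrac2n\langle\varrho(W_\ell u),\varrho(W_\ell v)\rangle-\kappa(\langle u,v\rangle)$$
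is an average of $n$ independent centered subexponential variables. Bernstein's inequality gives $\mathbb P(|D(u,v)|>\xi/2)\le2e^{-cn\xi^2}$.

Except with probability $e^{-n/2}$, the restriction of $W_\ell$ to $E$ has norm at most $3\sqrt n$, and then $D$ is $C$-Lipschitz. Using $c\xi$-nets, we get $|D|\le\xi$ for all $\ell$, $E$, $u$ and $v$, except with probability at most
$$L(n+1)^{2(d+1)L}\Big(2(C/\xi)^{4(d+1)}e^{-cn\xi^2}+e^{-n/2}\Big)\le\exp(-n^{1/4}).$$

On this event, each layer multiplies squared norms by a factor in $[1-\xi,1+\xi]$. It also maps a cosine $t$ to within $3\xi$ of $\kappa(t)$. Since $\kappa$ is $1$-Lipschitz, the total error in (2.3) is at most $2L\xi+3L\xi=n^{-1/3}$. ∎

### A.2 A technical result regarding Gaussian couplings

**Lemma A.1.** *Let $(U,T)$ and $(U',T')$ be centered Gaussian vectors in $\mathbb R^k\times\mathbb R^N$. Suppose that their covariance matrices have entries bounded by $b\ge1$ and differ entrywise by at most $\eta$. Suppose also that $\gamma I\preceq\operatorname{Cov}U\preceq\gamma^{-1}I$ and $\eta\le\gamma/(2k)$. Then there is a jointly Gaussian coupling with*
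$$U'=\Lambda U,\qquad\|\Lambda-I\|\le C\eta,\qquad\operatorname{Var}(T_j'-T_j)\le Cb^2N\eta\quad\forall\,j .$$
*Here $\Lambda$ is a deterministic lower triangular matrix and $C=C(k,\gamma)$.*

*Proof.* Let $\Gamma$ be the lower triangular Cholesky factor of $\operatorname{Cov}U$. Put $Q=\operatorname{Cov}(T,U)\Gamma^{-\top}$ and $S=\operatorname{Cov}T-QQ^\top$. With independent standard Gaussian vectors $\xi$ and $\chi$, set
$$U=\Gamma\xi,\qquad T=Q\xi+S^{1/2}\chi .$$
Define $(U',T')$ in the same way from the same $\xi$ and $\chi$.

The Cholesky factor and its inverse are Lipschitz on compact sets of positive definite matrices. Hence $\Lambda=\Gamma'\Gamma^{-1}$ has the stated properties. The entries of $Q-Q'$ are $O(b\eta)$, and those of $S-S'$ are $O(b^2\eta)$. The variance bound now follows from
$$\|S^{1/2}-S'^{1/2}\|^2\le\|S-S'\|\le Cb^2N\eta .\qquad∎$$

### A.3 A technical result regarding convex partitions

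**Lemma A.2.** *Let $k\ge0$, $N\ge2$ and $\tau\in(0,1/2]$. Let $[0,1]^k$ be covered by at most $N$ polytopes with distinct labels, each cut out of the cube by at most $N$ linear inequalities. Suppose that every dyadic point lies in exactly one of them.*

*There is an algorithm, depending only on $k$, $N$ and $\tau$, that queries the labels of at most $(N\ln(2/\tau))^{C_k}$ points from a fixed finite dyadic grid and has the following property. The convex hulls of the equally labeled query points cover the cube up to volume $\tau$.*

*Proof.* For $k=0$, one query suffices; volume then means counting measure. Let $k\ge1$. The polytopes have at most $\nu=N(N+2k)^k$ vertices in total. Put $\tau'=(\tau/(CN))^{2k}$ with a large $C=C(k)$.

**Step 1 (The algorithm).** To *process* a dyadic number $t$ means to run the algorithm for dimension $k-1$, with accuracy $\tau'$, on the slice $x_1=t$. Call a dyadic interval $I$ with processed endpoints *settled* if the hulls formed from its two end slices cover $I\times[0,1]^{k-1}$ up to volume $\tau|I|/2$.

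Start by processing $0$ and $1$. Bisect every unsettled interval of length greater than $\tau/(8\nu)$ and process its midpoint.

We show below that $I$ is settled whenever the concentric interval $3I$ contains no first coordinate of a vertex. Hence at most $4\nu$ intervals on each level are unsettled. The final uncovered volume is then at most $\tau$, and $O(\nu\ln(\nu/\tau))$ slices are processed. The query bound follows by induction.

**Step 2 (Intervals away from vertices are settled).** Let $I=[t_0,t_1]$ be such an interval. Let $P$ be a polytope meeting the slab over $I$, with sections $P_s$. These are nonempty for all $s\in3I$, and
$$P_{(1-\alpha)t_0+\alpha t_1}=(1-\alpha)P_{t_0}+\alpha P_{t_1}\qquad\text{for }\alpha\in[0,1]. \tag{A.1}$$

By convexity over $3I$, each $P_{t_i}$ contains a translate of $\frac12P_s$ for every $s\in I$. So if one end section has volume at most $\sqrt{\tau'}$, then $P$ has volume at most $2^k\sqrt{\tau'}\,|I|$ in the slab.

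Otherwise, for $t\in\{t_0,t_1\}$, the computed hull $\hat P_t$ misses at most a fraction $\sqrt{\tau'}$ of $P_t$. Let $b_t$ be the centroid of $P_t$ and put $\lambda=(3\sqrt{\tau'})^{1/k}$.

For $y\in P_t$, the point $x=(1-\lambda)y+\lambda b_t$ is the centroid of $(1-\lambda)y+\lambda P_t\subset P_t$. By Grünbaum's inequality, a half-space containing the centroid of a convex body contains more than a third of its volume. Every half-space containing $x$ therefore contains more than a fraction $\sqrt{\tau'}$ of $P_t$. Thus $x$ cannot be separated from $\hat P_t$, and
$$\hat P_t\supset(1-\lambda)P_t+\lambda b_t .$$

By (A.1), the hull of $\hat P_{t_0}$ and $\hat P_{t_1}$ contains a translate of $(1-\lambda)P_s$ in every section over $I$. It misses at most a fraction $k\lambda$ of $P$ in the slab. Summing over the polytopes, the uncovered volume is at most
$$N\big(2^k\sqrt{\tau'}+k\lambda\big)|I|\le\tau|I|/2 .\qquad∎$$
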